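# Effects of Long-Term Treatments under Approximate Comparability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The longitudinal surrogate model of Huang et al. (2023) identifies the effect of a long-term treatment by iterating the dynamics observed in a short experiment. It assumes that the surrogates are Markov and that their dynamics never change. We drop the first assumption and let the second fail in every period. Suppose that the surrogates take $M$ values and that the transition probabilities drift arbitrarily within a factor $1\pm\varepsilon$ of their experimental values. We prove that the same formula then errs by at most $4M^2\varepsilon$, at every horizon and without any mixing condition. A state-by-state version of this bound is optimal up to a constant. If subjects keep their state with probability bounded away from zero, the optimal worst-case error after $K$ iterations has order $\min\{1,\varepsilon\sqrt K,\varepsilon(MK)^{1/3},\varepsilon M^{3/2}\}$, up to a factor $\sqrt{\log M}$ in the last term.

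## 1. Introduction

An A/B test usually lasts a few weeks, while the product change it evaluates may stay in place for years. A launch decision therefore rests on an extrapolation. Huang et al. (2023, Theorem 1) justify one: estimate how intermediate outcomes evolve in each arm, apply that transition repeatedly, and read off the primary outcome at the end. Their theorem assumes *longitudinal surrogacy*, a Markov property, and *comparability*, under which the transition is exactly the same in all periods.

Exact comparability is hard to defend. Practitioners name calendar effects and seasonality among the reasons why treatment effects change over time (Sigerson et al. 2026). The formula reuses one transition $K$ times, so a small discrepancy is also incurred $K$ times. The usual error bounds grow with $K$ unless the dynamics mix quickly. But slow dynamics, such as habit formation and churn, are a main reason to extrapolate at all.

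In this paper we show that the accumulation of error is limited by the number $M$ of surrogate values. We assume no surrogacy. We require only that each transition probability out of state $i$ stays within a factor $1\pm\varepsilon_i$ of its experimental value. There are three results.

- Theorem 1 bounds the error by $4M\sum_i\varepsilon_i$, for all horizons and all dynamics. Setting $\varepsilon_i=0$ recovers the identification formula of Huang et al. without their surrogacy assumption.
- Theorem 2 sharpens the bound under a common tolerance $\varepsilon$.
- Theorem 3 gives lower bounds that apply to every method, even with unlimited experimental data.

For a common tolerance, the optimal worst-case error has the following order, truncated at one.

| Number of iterations | Optimal error |
|---|---|
| $K\le M^2$ | $\varepsilon\sqrt K$ |
| $M^2\le K\le M^{7/2}$ | $\varepsilon(MK)^{1/3}$ |
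| $K\ge M^{7/2}$, persistent surrogates (Assumption 2) | $\varepsilon M^{3/2}$, up to $\sqrt{\log M}$ |
| $K\ge M^{7/2}$, arbitrary surrogates | between $\varepsilon M^{3/2}$ and $\varepsilon M^2$ |

Our work belongs to the literature on surrogates for long-term effects (Athey et al. 2019). For sustained treatments, Tran et al. (2024) and van der Laan et al. (2025) develop efficient estimators from a time-homogeneous Markov model. Some nonstationarity is allowed by Tang et al. (2022), by the stationarity assumption of Tran et al., and by the parallel trends variant in Huang et al. In these works the time effects are shared by the two arms and cancel. The changes we allow are small, but they can differ across arms, states and periods, and need not cancel.

Likelihood-ratio bands like ours are standard in sensitivity analysis for policy evaluation (Kallus and Zhou 2020, Namkoong et al. 2020, Bruns-Smith 2021). For a given instance, robust dynamic programming (Iyengar 2005) computes the resulting interval. Our question is how wide that interval can become.

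The closest mathematical results concern perturbations of Markov chains. Mitrophanov (2005) gives bounds that are uniform in time but depend on mixing. Bounds of order $M\varepsilon$ without mixing are known for stationary distributions (Hellman and Cover 1970, O'Cinneide 1993) and for discounted values (Solan 2003). They do not cover the outcome at a fixed date, and Theorem 3 shows that the order $M\varepsilon$ is false there.

Fixed dates are studied in the coin problem for branching programs, where the reference dynamics may vary with time. There, sensitivity grows without bound in the horizon even with three states (Brody and Verbin 2010, Steinberger 2013). The exponent $1/3$ appears in that problem in Braverman et al. (2021), and our pairwise-distance potential is related to that of Braverman et al. (2014). We know of no earlier fixed-date bound for general chains that is free of both the horizon and the mixing time.

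## 2. The Longitudinal Surrogate Framework with Changing Dynamics

### 2.1. Problem Setup

Each subject has covariates $X$ and baseline surrogates $S_0$, and is randomized to a permanent arm $w\in\{0,1\}$. In period $t$ the potential surrogates are $S_t(w)\in\mathbb S$ and the potential primary outcome is $Y_t(w)\in[0,1]$. The experiment reveals periods $t\le T_E$. The estimand is
$$\tau_T=\mathbb E[Y_T(1)-Y_T(0)],\qquad T>T_E .$$
The set $\mathbb S$ has $M\ge2$ elements, each with positive baseline probability given $X$. The covariates are unrestricted and do not count toward $M$.

Fix a step $\delta\le T_E$ and write $T=K\delta+r$ with $1\le r\le\delta$. Condition on an arm $w$ and on $X=x$, and suppress both in the notation. Let $\mu_k$ be the law of $S_{k\delta}$, written as a row vector, and put
$$P_k(i,j)=\Pr(S_{(k+1)\delta}=j\mid S_{k\delta}=i),\qquad P=P_0,\qquad h(s)=\mathbb E[Y_r\mid S_0=s].$$
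If $\mu_k(i)=0$, set $P_k(i,\cdot)=P(i,\cdot)$. Randomization identifies $\mu_0$, $P$ and $h$.

**Definition 1 (Extrapolated Effect).** The extrapolated effect is
$$\tau_T^\circ=\mathbb E_X\big[(\mu_0P^Kh)_{w=1}-(\mu_0P^Kh)_{w=0}\big].$$

This is the expression in Theorem 1 of Huang et al. for the surrogate periods $\delta,2\delta,\dots,K\delta$.

### 2.2. Standard Bounds and Their Limitations

The quantity to control is the total variation distance
$$D=\|\mu_K-\mu_0P^K\|_{\rm TV}=\max_{f:\mathbb S\to[0,1]}|\mu_Kf-\mu_0P^Kf|.$$
Suppose each $P_k$ is within a factor $1\pm\varepsilon$ of $P$. Telescoping gives $D\le K\varepsilon/2$. The chain rule for relative entropy and Pinsker's inequality give $D\le\varepsilon\sqrt{K/2}$. Both bounds become vacuous as $K$ grows.

Additive closeness of the transitions cannot give more. If $P$ is the identity and each later $P_k$ lets a fraction $\varepsilon$ escape from one state, that state eventually empties. We therefore measure violations in relative terms.

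### 2.3. Identification Assumptions

We use two levels of assumptions. The first leaves $P$ unrestricted. The second adds a condition on $P$ that can be checked in the experiment.

#### 2.3.1. Approximately comparable surrogates.

**Assumption 1 (Approximate Comparability).** There are $\varepsilon_i\in[0,1]$ for $i\in\mathbb S$, and $\kappa\ge0$, such that in each arm and for each $x$,
$$|P_k(i,j)-P(i,j)|\le\varepsilon_iP(i,j)\qquad(k<K,\ i,j\in\mathbb S),\tag{1}$$
and $|\mathbb E[Y_T\mid S_{K\delta}=s]-h(s)|\le\kappa$ whenever $\mu_K(s)>0$.

Because assignments are permanent, the comparability assumption of Huang et al. implies Assumption 1 with $\varepsilon_i=\kappa=0$. Within the band (1), the transitions may change adversarially from step to step. Dependence on earlier surrogates is unrestricted.

We first record why no surrogacy assumption is needed.

**Lemma 1.** *We have $\mu_K=\mu_0P_0\cdots P_{K-1}$. Under Assumption 1,*
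$$|\tau_T-\tau_T^\circ|\le2\kappa+\mathbb E_X[D_{w=1}+D_{w=0}].$$

The first identity is elementary. The same observation explains why the Aalen–Johansen estimator of occupation probabilities is valid for non-Markov processes (Datta and Satten 2001). The substance of the next theorem is that $K$ does not appear in it.

**Theorem 1 (Horizon-Free Identification).** *Under Assumption 1, for every $K$ and every $s\in\mathbb S$,*
$$\mu_K(s)\ge(\mu_0P^K)(s)-2\sum_{i\in\mathbb S}\varepsilon_i .\tag{2}$$
*Consequently,*
$$|\tau_T-\tau_T^\circ|\le2\kappa+4M\sum_{i\in\mathbb S}\varepsilon_i .\tag{3}$$

The matrix $P$ may be reducible or periodic, and it may have arbitrarily small positive entries. Whenever $|\tau_T^\circ|$ exceeds the right side of (3), the sign of the long-term effect is identified.

The proof follows the predicted probability of ending in state $s$ along a subject's path. It applies to this probability a convex function with one kink for each state, and each kink absorbs the violation at that state. The kinks move with time. A first-passage decomposition lets us pay for all the movement of one kink with a hitting-time distribution, whose total mass is at most one.

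#### 2.3.2. Persistent surrogates.

With a common tolerance $\varepsilon$, the last term in (3) is $4M^2\varepsilon$. To improve it, we measure how far the extrapolated distribution travels.

**Definition 2 (Path Length).** With the convention $P^{-1}=0$, the path length of $P$ is
$$L(P)=\max_i\sum_{n\ge0}\|P^n(i,\cdot)-P^{n-1}(i,\cdot)\|_1\in[1,\infty].$$

**Assumption 2 (Persistence).** There is $\eta\in(0,1/2]$ such that $P(i,i)\ge\eta$ for every $i$, in each arm and for each $x$.

Assumption 2 rules out periodicity. It places no limit on the mixing time and allows absorbing states.

**Theorem 2 (Common Tolerance).** *Under Assumption 1 with all $\varepsilon_i\le\varepsilon$,*
$$D\le32\,\varepsilon\min\big\{\sqrt K,\ (MK)^{1/3},\ M\sqrt{L(P)}\big\}.\tag{4}$$
*Under Assumption 2, $L(P)\le5M(1+\log M)/\eta$. Under both assumptions, therefore,*
$$|\tau_T-\tau_T^\circ|\le2\kappa+64\,\varepsilon\min\Big\{\sqrt K,\ (MK)^{1/3},\ M^{3/2}\sqrt{5(1+\log M)/\eta}\Big\}.$$

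The first term in (4) has the order of the standard bound. The second takes over at $K=M^2$, and the third stops the growth in $K$.

## 3. Tightness of the Bounds

We now show that a different extrapolation cannot do much better. Take $\delta=T_E$, so that one iteration spans the experiment. Call two populations *indistinguishable* if they produce the same distribution of experimental data.

**Theorem 3 (Lower Bounds).** *There is an absolute constant $c>0$ such that the following holds for all $M\ge2$ and $\varepsilon\in(0,1]$. In each case below there are two indistinguishable populations with Markov surrogates that satisfy Assumption 1 with $\kappa=0$.*

*(i) For every $K\ge2$, they can be chosen with all $\varepsilon_i=\varepsilon$, satisfying Assumption 2 with $\eta=1/2$, and with values of $\tau_T$ that differ by at least*
$$c\min\{1,\ \varepsilon\sqrt K,\ \varepsilon(MK)^{1/3},\ \varepsilon M^{3/2}\}.$$

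*(ii) For some $K$, they can be chosen with $\varepsilon_i=\varepsilon$ at one state and $\varepsilon_i=0$ at all others, and with values of $\tau_T$ that differ by at least $c\min\{1,M\varepsilon\}$.*

Any method errs by at least half the gap in one of the two populations. Part (ii) shows that the factor $M$ in (3) is necessary. Part (i), together with Theorems 1 and 2, gives the table in Section 1. Since the populations are Markov, restoring the surrogacy assumption would not remove these lower bounds.

The example is a cycle with two segments. A random-walk segment amplifies a small drift into a change in the time needed to complete a lap. A nearly regular segment then lets that change accumulate over many laps before the phase is forgotten. The second segment is a discrete Erlang delay, suggested by the extremal property in Aldous and Shepp (1987).

## 4. Conclusions and Future Research

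For finitely many surrogate values, the longitudinal surrogate formula needs no surrogacy assumption, and it is stable under relative violations of comparability uniformly in the horizon. Its worst-case error is optimal up to constants for $2\le K\le M^{7/2}$. For fixed $\eta$ it is optimal up to $\sqrt{\log M}$ at all longer horizons.

Two gaps remain for $K>M^{7/2}$. We have not removed the factor $\sqrt{\log M}$. Without persistence, we place the exponent of $M$ under a common tolerance only between $3/2$ and $2$. Theorem 3 also shows that some limit on the richness of the surrogates is unavoidable. It would be useful to find a smoothness condition that plays this role for continuous surrogates.

## Appendix A. Auxiliary Statements and Proofs

### A.1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The law of total probability gives $\mu_{k+1}=\mu_kP_k$. In each arm and for each $x$, the mean of $Y_T$ is within $\kappa$ of $\mu_Kh$. Since $0\le h\le1$, we also have $|\mu_Kh-\mu_0P^Kh|\le D$. Add the errors of the two arms and average over $X$. ∎

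By Lemma 1, we may work from now on with an auxiliary Markov chain $(\xi_k)$ that has initial law $\mu_0$ and transitions $P_k$. Its law at step $k$ is $\mu_k$.

**Proof of Theorem 1.** Mixing $P$ and every $P_k$ with the same small multiple of the uniform transition matrix preserves (1). Both sides of (2) are continuous in the matrices, so we may assume that $P$ has positive entries. Fix $s$, and let $\pi$ be the positive vector with $\pi P=\pi$ and $\pi(s)=1$. Put $V_n(i)=P^n(i,s)$.

***Step 1: A convex function with a kink at $V_n(i)$.*** Let $a_i(m)$ be the probability that the $P$-chain started at $i$ first visits $s$ at time $m\ge0$. Then $\sum_ma_i(m)\le1$. Define
$$R^i_n(y)=\sum_{m=0}^na_i(m)P^{n-m}(y,s),\qquad R^i_{-1}=0 .$$
The first-passage decomposition and the definition give, respectively,
$$R^i_n(s)=V_n(i),\qquad R^i_n=PR^i_{n-1}+a_i(n)\mathbf 1_{\{s\}} .$$
For $z\ge0$ put
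$$\Phi^i_n(z)=\sum_y\pi(y)\big(R^i_n(y)-z\big)_+ .$$
This function is nonnegative, nonincreasing, convex and piecewise linear. Because of the term $y=s$, its slope jumps by at least one at $V_n(i)$ whenever $V_n(i)>0$. Jensen's inequality gives
$$(R^i_n(y)-z)_+\le\sum_jP(y,j)(R^i_{n-1}(j)-z)_++a_i(n)\mathbf 1\{y=s\}.$$
Multiplying by $\pi(y)$ and summing yields
$$\Phi^i_n\le\Phi^i_{n-1}+a_i(n).\tag{5}$$

***Step 2: The potential.*** Define
$$\Psi_n(z)=z+2\sum_i\varepsilon_i\Phi^i_n(z),\qquad\bar\Psi_n(z)=\min_{z'\ge z}\Psi_n(z'),\qquad c_n=2\sum_i\varepsilon_ia_i(n).$$
If $z_n^*$ is the largest minimizer of $\Psi_n$ on $[0,\infty)$, then $\bar\Psi_n(z)=\Psi_n(\max\{z,z_n^*\})$. Hence $\bar\Psi_n$ is convex with slopes in $[0,1]$. By nonnegativity of $\Phi_n^i$ and by (5),
$$\bar\Psi_n(z)\ge z,\qquad\bar\Psi_n\le\bar\Psi_{n-1}+c_n,\qquad\bar\Psi_{-1}(z)=z.\tag{6}$$

We claim that for all $i$, $k<K$ and $n\ge1$,
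$$\sum_jP_k(i,j)\,\bar\Psi_n(V_{n-1}(j))\ge\bar\Psi_n(V_n(i)).\tag{7}$$
Write $z_0=V_n(i)$. If $z_0\le z_n^*$, the right side is the minimum of $\bar\Psi_n$, so (7) holds.

Otherwise $\bar\Psi_n=\Psi_n$ near $z_0$. Its one-sided slopes there satisfy $0\le\alpha_-\le\alpha_+\le1$ and $\alpha_+-\alpha_-\ge2\varepsilon_i$. By convexity,
$$\bar\Psi_n(z)\ge\bar\Psi_n(z_0)+\alpha_+(z-z_0)_+-\alpha_-(z_0-z)_+ .$$
Under $P(i,\cdot)$, the variable $V_{n-1}(j)-z_0$ has mean zero, so its positive and negative parts have a common mean $d\ge0$. By (1), the left side of (7) exceeds the right side by at least
$$[\alpha_+(1-\varepsilon_i)-\alpha_-(1+\varepsilon_i)]\,d\ \ge\ (\alpha_+-\alpha_--2\varepsilon_i)\,d\ \ge\ 0 .$$
This proves (7).

***Step 3: Telescoping.*** Let $Z_k=V_{K-k}(\xi_k)$ and $n=K-k$. By (7) and (6),
$$\mathbb E\bar\Psi_n(Z_k)\le\mathbb E\bar\Psi_n(Z_{k+1})\le\mathbb E\bar\Psi_{n-1}(Z_{k+1})+c_n .$$
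Therefore
$$(\mu_0P^K)(s)=\mathbb EZ_0\le\mathbb E\bar\Psi_K(Z_0)\le\mathbb EZ_K+\sum_{n=0}^Kc_n\le\mu_K(s)+2\sum_i\varepsilon_i ,$$
which is (2). Both vectors in (2) are probability distributions, so
$$D=\sum_s\big((\mu_0P^K)(s)-\mu_K(s)\big)_+\le2M\sum_i\varepsilon_i .$$
Lemma 1 now gives (3). ∎

### A.2. Statement and Proof of Lemma 2

**Lemma 2.** *If $P(i,i)\ge\eta>0$ for all $i$, then $L(P)\le5MH/\eta$, where $H=1+\log M$.*

**Proof of Lemma 2.** For nonempty $A\subseteq\mathbb S$, let $P_A$ be the restriction of $P$ to $A\times A$. With $P_A^{-1}=0$, put
$$L_A(i)=\sum_{n\ge0}\|P_A^n(i,\cdot)-P_A^{n-1}(i,\cdot)\|_1 .$$
We show by induction on $|A|$ that $\max_{i\in A}L_A(i)\le5H|A|/\eta$.

***Step 1: Some states have short paths.*** By the Perron–Frobenius theorem there is a probability vector $\pi$ on $A$ with $\pi P_A=\lambda\pi$ and $0\le\lambda\le1$. Fix $s\in A$. Let $U_n(y)=P_A^n(y,s)$ on $A$, and let $U_n=0$ off $A$. Then $U_{n+1}=PU_n$ on $A$.

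Draw $\zeta,\zeta'$ independently from $\pi$, and move each independently by one $P$-step to $\zeta_1,\zeta_1'$. Put
$$G_n=\mathbb E\max\{U_n(\zeta),U_n(\zeta')\}.$$
For $z\ge0$ we have $\Pr(U_n(\zeta_1)>z)=\lambda\Pr(U_n(\zeta)>z)$. Hence
$$\mathbb E\max\{U_n(\zeta_1),U_n(\zeta_1')\}\le G_n .$$
Given $(\zeta,\zeta')$, Jensen's inequality shows that the conditional mean of this maximum is at least $\max\{U_{n+1}(\zeta),U_{n+1}(\zeta')\}$. Given $\zeta=\zeta'=y$, the excess is
$$\tfrac12\mathbb E|U_n(\zeta_1)-U_n(\zeta_1')|\ \ge\ \tfrac12\mathbb E|U_n(\zeta_1)-U_{n+1}(y)|\ \ge\ \tfrac\eta2|U_n(y)-U_{n+1}(y)| .$$
Thus
$$G_n-G_{n+1}\ge\tfrac\eta2\sum_y\pi(y)^2|U_n(y)-U_{n+1}(y)| .$$
Sum over $n$, use $G_0\le2\pi(s)$, and then sum over $s$. Adding the $n=0$ term of $L_A$, we obtain
$$\sum_{y:\,\pi(y)>0}\pi(y)^2L_A(y)\le1+4/\eta\le5/\eta .$$
The Cauchy–Schwarz inequality gives $\sum_{y\in A}1/L_A(y)\ge\eta/5$.

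If the $m$-th smallest value of $L_A$ exceeded $5Hm/\eta$ for every $m$, this sum would be less than $\eta/5$. So there is a nonempty $B\subseteq A$ with $L_A(y)\le5H|B|/\eta$ for all $y\in B$.

***Step 2: Removing these states.*** If $B=A$, we are done. Otherwise, for $i\in A\setminus B$, let $a(m,y)$ be the probability that the chain first enters $B$ at time $m$ and state $y$, without having left $A$. These probabilities sum to at most one. Extending rows by zero, we have
$$P_A^n(i,\cdot)=P_{A\setminus B}^n(i,\cdot)+\sum_{m=1}^n\sum_{y\in B}a(m,y)P_A^{n-m}(y,\cdot).$$
Take differences in $n$ and sum their norms. This gives
$$L_A(i)\le L_{A\setminus B}(i)+\max_{y\in B}L_A(y),$$
and the induction hypothesis completes the proof. ∎

### A.3. Proof of Theorem 2

By Lemmas 1 and 2, it suffices to prove (4). We may assume $\varepsilon\le1/2$, since $D\le1$. Fix $f:\mathbb S\to[0,1]$ and put
$$v_k=P^{K-k}f,\qquad Z_k=v_k(\xi_k)\in[0,1],\qquad d_k(i)=\sum_jP(i,j)|v_{k+1}(j)-v_k(i)| .$$
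Sums over $k$ run from $0$ to $K-1$. Define
$$\beta_k=\varepsilon\sum_i\mu_k(i)d_k(i),\qquad\mathcal V=\sum_{k,i}\mu_k(i)d_k(i),\qquad\beta=\sum_k\beta_k=\varepsilon\mathcal V .$$
Since $v_k=Pv_{k+1}$, condition (1) implies
$$\big|\mathbb E[Z_{k+1}-Z_k\mid\xi_k=i]\big|\le\varepsilon d_k(i).\tag{8}$$
Hence $|\mu_Kf-\mu_0P^Kf|\le\beta$.

We will show that
$$\mathcal V\le16\,C\,(1+\beta)\tag{9}$$
when $C$ is any of the three terms in the minimum in (4). This suffices. If $32\varepsilon C\le1$, then (9) gives $\beta\le32\varepsilon C$. Otherwise the bound $D\le32\varepsilon C$ is trivial.

***Step 1: The first two terms.*** Given $\xi_k=i$, the second moment of $Z_{k+1}-Z_k$ is at least $(1-\varepsilon)d_k(i)^2$. Together with (8), this yields
$$\mathbb EZ_{k+1}^2-\mathbb EZ_k^2\ge\tfrac12\sum_i\mu_k(i)d_k(i)^2-2\beta_k .$$
Summing over $k$,
$$\sum_{k,i}\mu_k(i)d_k(i)^2\le4(1+\beta).\tag{10}$$

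Next take an independent copy $(\xi_k',Z_k')$, and consider the conditional mean increment of $|Z_k-Z_k'|$. If the copies are in states $i\ne j$, it is at least $-\varepsilon d_k(i)-\varepsilon d_k(j)$, by Jensen's inequality and (8). If both are in state $i$, it is at least
$$(1-\varepsilon)^2\sum_{j,j'}P(i,j)P(i,j')|v_{k+1}(j)-v_{k+1}(j')|\ge d_k(i)/4 .$$
Summing over $k$,
$$\sum_{k,i}\mu_k(i)^2d_k(i)\le8(1+\beta).\tag{11}$$

The Cauchy–Schwarz inequality and (10) give $\mathcal V\le2\sqrt K(1+\beta)$. Now write $\mu d=(\mu d^2)^{1/3}(\mu^2d)^{1/3}\cdot1$ and apply Hölder's inequality to the $MK$ terms of $\mathcal V$. By (10) and (11), $\mathcal V\le4(MK)^{1/3}(1+\beta)$.

***Step 2: The contribution of one state.*** Assume $L=L(P)<\infty$. Fix $i$ and put
$$\mathcal V_i=\sum_k\mu_k(i)d_k(i),\qquad z_k=v_k(i),\qquad F_k(z)=\mathbb E(Z_k-z)_+\quad(0\le z\le1).$$
By Definition 2, $\sum_k|z_{k+1}-z_k|\le L$.

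We argue as in Tanaka's formula for local time. Jensen's inequality and (8) give $F_{k+1}\ge F_k-\beta_k$. On the event $\xi_k=i$ we have $Z_k=z_k$, while $(Z_{k+1}-z_k)_+$ has conditional mean at least $(1-\varepsilon)d_k(i)/2$. Using this bound on that event, and Jensen's inequality elsewhere, we get
$$\mathcal V_i/4\le\beta+\sum_k\big[F_{k+1}(z_k)-F_k(z_k)\big].\tag{12}$$

***Step 3: Discretizing the quantiles.*** Let $\Lambda_k(q)$ be the integral over $[0,q]$ of the nonincreasing quantile function of $Z_k$. It is concave and takes values in $[0,1]$. It is conjugate to $F_k$:
$$F_k(z)=\max_{q\in[0,1]}\{\Lambda_k(q)-zq\},\qquad\Lambda_k(q)=\min_{z\in[0,1]}\{F_k(z)+zq\}.$$
In particular, $\Lambda_{k+1}-\Lambda_k+\beta_k\ge0$.

Let $J=\lceil\sqrt L\rceil\le2\sqrt L$, and define $F^J_k$ by restricting the maximum to $q\in\{0,1/J,\dots,1\}$. A difference of maxima is at most the largest difference, and $\Lambda_k(0)=0$. Therefore
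$$\sum_k\big[F^J_{k+1}(z_k)-F^J_k(z_k)\big]\le\sum_k\sum_{j=1}^J\big[\Lambda_{k+1}(j/J)-\Lambda_k(j/J)+\beta_k\big]\le J(1+\beta).$$

The remainder $\Delta_k=F_k-F_k^J$ takes values in $[0,1]$ and is $1/J$-Lipschitz. Indeed, at almost every $z$, the derivative of each of the two convex functions is minus its maximizing $q$. By concavity, the grid maximum is attained within $1/J$ of the unrestricted maximizer. Consequently,
$$\sum_k\big[\Delta_{k+1}(z_k)-\Delta_k(z_k)\big]=\Delta_K(z_K)-\Delta_0(z_0)+\sum_k\big[\Delta_{k+1}(z_k)-\Delta_{k+1}(z_{k+1})\big]\le1+L/J .$$
Substituting both estimates in (12) gives
$$\mathcal V_i\le4\big[\beta+J(1+\beta)+1+L/J\big]\le16\sqrt L\,(1+\beta).$$
Summing over $i$ proves (9) for $C=M\sqrt L$. ∎

### A.4. Statement and Proof of Lemma 3

Fix $\gamma=10^{-4}$ and $\ell_0=24/\gamma$. Take integers $n,u\ge1$ and reals $g\ge1$ and $\rho\in(0,1/6]$. For $e\in[0,1/u]$, define a transition matrix $Q_e$ on the cycle $1,\dots,n+u$ as follows.

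- A *clock state* $j\le n$ moves forward with probability $1/g$.
- A *ladder state* $n+j$, with $1\le j\le u$, moves forward with probability $\rho(1+e)$. If $j>1$, it moves backward with probability $\rho$.
- With the remaining probability the chain stays in place.

The forward move from $n+u$ to $1$ completes a *lap*. Put $b=u(u+1)/(2\rho)$ and $\ell=ng/b$.

**Lemma 3.** *Suppose that $\ell\ge\ell_0$, $ng(g-1)\le b^2$, and $\gamma\ell^3b\le K\le2\gamma\ell^3b$. For each $\varepsilon\in(0,1]$ there are $e,e'\in[0,1/u]$ and a $[0,1]$-valued function $f$ such that $|Q_{e'}-Q_e|\le\varepsilon Q_e$ entrywise and*
$$|Q_e^Kf(1)-Q_{e'}^Kf(1)|\ge0.4\min\{1,\ \varepsilon\ell u/\ell_0\}.$$

**Proof of Lemma 3.**

***Step 1: Lap times.*** The mean time $t_j$ to first advance from ladder state $n+j$ satisfies $\rho(1+e)t_j=1+\rho t_{j-1}$, with $t_0=0$. So the mean time to cross the ladder is
$$b(e)=\rho^{-1}\sum_{k=1}^u(u+1-k)(1+e)^{-k}\le b(0)=b .$$
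Since $(1+e)^{u+1}\le4$ and $\sum_kk(u+1-k)=u(u+1)(u+2)/6$, we have $-b'(e)\ge bu/12$.

From every ladder state, the mean remaining crossing time is at most $b$. Hence the crossing time has second moment at most $2b^2$. The time spent in the clock states has mean $\ell b$ and variance $ng(g-1)$. A lap therefore has mean $m_e=\ell b+b(e)$ and variance at most $3b^2$. Moreover,
$$\frac K{m_e}-\frac K{m_0}\ge\frac{\gamma\ell^3b\cdot bue/12}{4\ell^2b^2}=\frac{\ell ue}{2\ell_0}.$$
By continuity, the left side equals $1/2$ at some $e_0\le\ell_0/(\ell u)\le1/u$.

***Step 2: The phase is concentrated.*** Let $(\xi_k)$ be the $Q_e$-chain started at $1$, and let $N_k$ count its completed laps. Let $a_e(j)\in[0,m_e)$ be $m_e$ minus the mean time to complete the lap from $j$. Then
$$\mathcal M_k=m_eN_k+a_e(\xi_k)-k$$
is a martingale with bounded increments and $\mathcal M_0=0$. In particular, $\mathbb EN_K\le K/m_e\le2\gamma\ell^2$.

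At the end of lap $N_K+1$, the martingale equals minus the sum of $N_K+1$ centered lap times. Optional stopping, Jensen's inequality and Wald's second identity give
$$\mathbb E\mathcal M_K^2\le3b^2(2\gamma\ell^2+1).$$

Put $\theta(j)=a_0(j)/m_0$. Then $|\theta(j)-a_e(j)/m_e|\le1/\ell$. For clock states this follows from $a_e(j)=(j-1)g\le\ell b$ and $\ell b\le m_e\le(\ell+1)b$. For ladder states, both ratios lie in $[\ell/(\ell+1),1]$.

So the expected distance, modulo one, between $\theta(\xi_K)$ and $K/m_e$ is at most
$$\frac1\ell+\frac{\mathbb E|\mathcal M_K|}{\ell b}\le\sqrt{6\gamma}+\frac3\ell\le0.025 .$$

***Step 3: Separation.*** Let $f(j)=\tfrac12\big[1+\cos2\pi(\theta(j)-K/m_0)\big]$, which is $\pi$-Lipschitz in the phase. Steps 1 and 2 give $Q_0^Kf(1)\ge0.9$ and $Q_{e_0}^Kf(1)\le0.1$.

Divide $[0,e_0]$ into $\lceil e_0/\varepsilon\rceil$ equal intervals. For one of them, say $[e,e']$, the values at the endpoints differ by at least
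$$0.8/\lceil e_0/\varepsilon\rceil\ge0.4\min\{1,\varepsilon\ell u/\ell_0\}.$$
Only the forward and holding probabilities of ladder states differ between $Q_e$ and $Q_{e'}$. Each differs by at most $\rho\varepsilon$, and each is at least $\rho$. Hence $|Q_{e'}-Q_e|\le\varepsilon Q_e$. ∎

### A.5. Proof of Theorem 3

In each case we find matrices $P,P'$ within the required tolerance, and a $[0,1]$-valued $f$, for which
$$|P^Kf(1)-P(P')^{K-1}f(1)|\tag{13}$$
has the stated order. When using Lemma 3 we take $P=Q_e$ and $P'=Q_{e'}$. Their first rows agree, so (13) is the quantity bounded in that lemma. Unused states are made absorbing.

***Part (i).*** Suppose first that $M\ge2\ell_0^2$ and $K\ge\ell_0^5$. Set
$$u=\min\big\{\lfloor M/2\rfloor,\ \lfloor(K/\ell_0^3)^{1/2}\rfloor\big\},\qquad\ell=\big\lfloor\min\{(K/u^2)^{1/3},\ (M/2)^{1/2},\ u\}\big\rfloor .$$
Then $\ell_0\le\ell\le u$, $\ell^2+u\le M$ and $\ell^3u^2\le K$. Choose
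$$n=\ell^2,\qquad b=\frac K{\gamma\ell^3},\qquad g=\frac b\ell,\qquad\rho=\frac{u(u+1)}{2b}.$$
Since $b\ge u^2/\gamma$, we have $g\ge2$ and $\rho\le\gamma$. So all holding probabilities are at least $1/2$. Also $ng=\ell b$ and $ng^2=b^2$, so Lemma 3 applies.

If $u=\lfloor M/2\rfloor$, then $\ell u$ is at least a constant times $\min\{(MK)^{1/3},M^{3/2}\}$. Otherwise $\ell u\ge u$ is at least a constant times $\sqrt K$.

If $M<2\ell_0^2$ or $K<\ell_0^5$, a gap of order $\varepsilon$ suffices. On two states, let both rows of $P$ be $(1/2,1/2)$ and both rows of $P'$ be $((1+\varepsilon)/2,(1-\varepsilon)/2)$. With $f=\mathbf 1_{\{1\}}$, the quantity (13) equals $\varepsilon/2$.

***Part (ii).*** If $M-1\ge6\ell_0$, take $u=1$, $\rho=1/6$, $g=1$ and $n=M-1$. Then $b=6$ and $\ell=(M-1)/6$. Lemma 3 applies with $K=\lceil6\gamma\ell^3\rceil$, and only one row is perturbed. For smaller $M$, use the two-state example with $K=2$ and perturb only its first row. Then (13) equals $\varepsilon/4$.

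***The populations.*** Use no covariates, and let the control arms of the two populations be identical. In the treated arm, the surrogates change only at multiples of $\delta$. The outcomes in periods $k\delta+1,\dots,(k+1)\delta$ are conditionally independent Bernoulli variables with mean $f(S_{k\delta})$. Thus $h=f$ and $\kappa=0$.

The first population uses $P$ at every step. The second uses $P$ at the first step and $P'$ afterward. Since $\delta=T_E$, they are indistinguishable. If all subjects start at state $1$, their values of $\tau_T$ differ by (13). Moving a sufficiently small baseline mass onto every state gives full support and keeps at least half of this gap. ∎
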